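# Adaptive Enrichment Designs that Dominate a Group Sequential Design While Using Its Stopping Boundaries

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Rosenblum (2014) proved that adaptive enrichment has a price. To beat the fixed-sample z-test when only one subpopulation benefits, a design must lose power for the combined population when both benefit. We ask whether this price must still be paid when the standard design is group sequential, and show that it need not be.

For every one-sided group sequential design with at least three analyses, we construct an enrichment design with the same analysis times, pooled statistic and stopping boundaries. The two designs have identical power and sample size distribution whenever the subpopulations have equal treatment effects. The enrichment design has exactly the nominal level for the combined population, however unequal the effects are. It has strictly greater power at all unequal effects whose average lies in a prescribed bounded range of positive values.

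For designs that stop early only for efficacy, the answer depends only on the number of analyses. With two, no gain is possible. With three, the bounded range is necessary. With four or more, the gain holds at every alternative with unequal effects. We also give conditions under which power and expected sample size improve together, and a sharp upper bound on the power gain.

*Some key words:* Adaptive enrichment design; Group sequential design; Overall power; Similar test

## 1. INTRODUCTION

Tsiatis and Mehta (2003) showed that certain designs which adapt the sample size are dominated by standard group sequential designs. Rosenblum (2014) showed that designs which adapt the enrolled population can escape such domination. He considered two alternatives: $\omega_C$, where two subpopulations benefit equally, and $\omega_1$, where only the first benefits. His designs have greater overall power than the usual z-test at $\omega_1$. His Theorem 3 shows that any such gain reduces the power at $\omega_C$ to reject the combined population null hypothesis $H_{0C}$.

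The standard design in that theorem cannot stop early, whereas those of Tsiatis and Mehta can. Suppose an investigator has chosen a group sequential design and will accept no change in its power or stopping probabilities when the treatment effect is homogeneous. Can enrichment still improve it when the effect is heterogeneous?

There appears to be little room. The requirement forces the new design to compare the unadjusted pooled statistic with the original boundaries. Enrichment biases that statistic by an amount proportional to the unknown difference between the subpopulation effects, and there is no spare Type I error to absorb the bias.

Nevertheless, an improvement exists whenever an interim stopping opportunity follows the enrollment decision. A temporary imbalance in enrollment acts as a shift of the stopping boundaries, and the shift vanishes under homogeneity. Opposite shifts at different analyses can increase power. The main difficulty is that the size of each shift is unknown. We show how to make their effects on the Type I error cancel exactly, whatever that size is.

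One consequence concerns the one-sided designs of Pocock (1977) and O'Brien and Fleming (1979) with four or more analyses. Changing only who is enrolled makes them strictly more powerful at every heterogeneous alternative.

## 2. RELATED WORK

The closest work is Rosenblum (2014), which studies designs from Rosenblum and van der Laan (2011). We use his observation that, under homogeneity, the likelihood ratio has the same form for every enrollment rule. Our Theorem 1 combines it with the stagewise Neyman–Pearson argument of Tsiatis and Mehta (2003). The results of Tsiatis and Mehta and of Jennison and Turnbull (2006) involve a single treatment effect, and do not conflict with ours.

Pooled statistics are known to remain valid under adaptive enrollment for the null hypothesis that no subpopulation benefits (Follmann, 1997; Simon and Simon, 2013; Imbens et al., 2026). We need validity for the larger hypothesis $H_{0C}$, which allows benefit in one subpopulation to be offset by harm in the other.

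Magnusson and Turnbull (2013) construct group sequential enrichment designs. Rosenblum et al. (2020) optimize two-stage enrichment designs numerically, and Shao et al. (2026) optimize a continuous enrollment proportion. We know of no earlier design that reproduces a given group sequential test under all homogeneous effects and improves on it under all degrees of heterogeneity.

Three devices below are borrowed. We split a normal observation by adding noise, as in Rasines and Young (2023). We simulate coins whose success probabilities depend on an unknown parameter, in the spirit of Keane and O'Brien (1994). Cancelling terms by cross-multiplication is related to the constructions of similar tests in Linnik (1968).

## 3. PROBLEM DEFINITION

### 3.1. Data, Assumptions, and Hypotheses

We use the model of Rosenblum (2014). Subpopulation $s\in\{1,2\}$ has known prevalence $p_s\in(0,1)$ and average treatment effect $\Delta_s$. Outcomes are normal with known common variance $\sigma^2$ and are observed without delay. Within each stage and subpopulation, half of the participants are assigned to each arm. Sample sizes are treated as real numbers. The null hypotheses are $H_{0C}:p_1\Delta_1+p_2\Delta_2\le0$ and $H_{01}:\Delta_1\le0$.

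Let $n$ be the maximum total sample size. Define the standardized average effect and heterogeneity
$$u=\frac{n^{1/2}(p_1\Delta_1+p_2\Delta_2)}{2\sigma},\qquad v=\frac{n^{1/2}(\Delta_1-\Delta_2)}{2\sigma}.$$
If $\delta>0$ is the clinically meaningful effect on this scale, then $\omega_C$ is $(u,v)=(\delta,0)$ and $\omega_1$ is $(u,v)=(p_1\delta,\delta)$. The remaining parameters are the averages of the two arm means in each subpopulation. Our statements hold at each of their values, so we suppress them.

There are $J\ge2$ analyses, after $nt_1<\dots<nt_J=n$ participants. Put $t_0=0$ and $f_j=t_j-t_{j-1}>0$. A fraction $r_j\in[0,1]$ of stage $j$ is enrolled from subpopulation 1.

For subpopulation $s$ in stage $j$, let $Y_{sj}$ be the sum of treatment outcomes minus the sum of control outcomes, divided by $\sigma n^{1/2}$. Given the past, these scores are independent, with
$$Y_{1j}\sim N\{(u+p_2v)r_jf_j,\ r_jf_j\},\qquad Y_{2j}\sim N\{(u-p_1v)(1-r_j)f_j,\ (1-r_j)f_j\}. \tag{1}$$
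The conditional law of the rest of the data does not involve $(u,v)$. We write $\phi_f$ for the $N(0,f)$ density and $\Phi$ for the standard normal distribution function.

### 3.2. Statistics

Define the pooled score, the excess enrollment from subpopulation 1, and an unobserved corrected score:
$$S_j=\sum_{i\le j}(Y_{1i}+Y_{2i}),\qquad e_j=\sum_{i\le j}(r_i-p_1)f_i,\qquad X_j=S_j-ve_j .$$
The usual pooled z-statistic is $S_j/t_j^{1/2}$. Any sufficiently small excesses can be realized, by taking $r_j=p_1+(e_j-e_{j-1})/f_j$ with $e_0=0$. In proofs we imagine that sampling continues to stage $J$ after the trial stops.

LEMMA 1. *Consider any enrollment rule.*

i. *The increment $X_j-X_{j-1}$ is $N(uf_j,f_j)$ and is independent of everything available before stage $j$.*

ii. *The likelihood ratio of $(u,v)$ to $(0,v)$, based on the first $j$ stages, is $\exp(uX_j-u^2t_j/2)$.*

iii. *All parameter values have the same null events.*

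### 3.3. Designs and Power

A *standard group sequential design* $G$ has $r_j=p_1$ for all $j$. It has boundaries $-\infty\le a_j<b_j\le\infty$ for $j<J$, and $a_J=b_J=c\in\mathbb R$. It stops at the first analysis $T$ with $S_T\notin(a_T,b_T)$, and rejects $H_{0C}$ if $S_T\ge b_T$.

We require a finite boundary at each of analyses $2,\dots,J-1$, but not at the first. Thus Rosenblum's setting is the case $J=2$, $a_1=-\infty$, $b_1=\infty$. We call $G$ *efficacy-only* if $a_j=-\infty$ for all $j<J$. We call the first analysis *futility-only* if $a_1$ is finite and $b_1=\infty$.

Let $\pi(u)$ be the rejection probability of $G$, and let $\nu(u)=E(t_T)$ be its expected sample size divided by $n$. Its level is $\alpha=\pi(0)$.

An *adaptive enrichment design* $A$ has a constant $r_1$. After each stage it either stops and rejects a subset of $\{H_{0C},H_{01}\}$, or chooses the next enrollment fraction. Its decisions are measurable functions of the accrued data and of independent random numbers. Let $\pi_A(u,v)$ be its probability of rejecting $H_{0C}$, and let $\nu_A(u,v)=E(t_T)$. *Overall power* is the probability of rejecting at least one false null hypothesis.

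Let $\mathcal A(G)$ be the class of such designs, with the analysis times of $G$, that meet two requirements:

- They strongly control the familywise Type I error rate at level $\alpha$.
- At $v=0$ and every $u$, the joint law of $T$ and the decision on $H_{0C}$ is the same as for $G$.

We call $A$ *exact* if $\pi_A(0,v)=\alpha$ for every $v\in\mathbb R$.

## 4. UPPER BOUND ON THE POWER OF ANY DESIGN IN $\mathcal A(G)$

Let $\pi^*$ be the power function of the standard design that keeps the first analysis of $G$, deletes analyses $2,\dots,J-1$, and uses the final critical value $c^*$ that restores level $\alpha$.

THEOREM 1. *Let $A\in\mathcal A(G)$.*

i. *Almost surely, $A$ applies the boundaries of $G$ to $S_1,S_2,\dots$ and never rejects $H_{01}$ alone. Its overall power at $u>0$ is therefore $\pi_A(u,v)$.*

ii. *Suppose that $r_j=p_1$ for all $j$, or that all $r_j$ are constants and all $b_j$ are finite. Then $\pi_A=\pi$ and $\nu_A=\nu$.*

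iii. *If the first analysis is not futility-only, then $\pi_A(u,v)\le\pi^*(u)$ for all $u>0$ and all $v$.*

The proof is in Appendix A. When $J=2$ we have $\pi^*=\pi$. Part (iii) then extends Rosenblum's tradeoff to arbitrary enrollment fractions and to designs that can stop for efficacy at the interim analysis. Part (ii) shows that, when all $b_j$ are finite, a gain requires adaptation: fixed oversampling cannot produce it.

## 5. DEFINITION OF A SUBCLASS OF ADAPTIVE ENRICHMENT DESIGNS

The designs in this section make one enrollment decision, at an analysis $k$. They test only $H_{0C}$, by applying the boundaries of $G$ to the pooled scores.

A *move* is a triple $(j,E,\lambda)$ with $k<j\le J$ and $\lambda\ne0$. Here $E$ is an event of positive probability, determined by $X_1,\dots,X_k$, on which $G$ continues past analysis $k$. For $\Psi\in\{\pi,\nu\}$, let $F^\Psi(u,z)$ be the change in $\Psi(u)$ when, on $E$, the number $z$ is added to the score at analysis $j$ only.

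For a list of moves $(j_i,E_i,\lambda_i)$, $i=1,\dots,N$, let $d_i$ be the sign of $\lambda_i$ and put
$$\dot\Psi(u)=\sum_i\lambda_i\,\partial_zF_i^\Psi(u,0).$$
The list is *balanced* if $\dot\pi(0)=0$. Appendix B constructs a constant $\kappa>0$ and functions $\rho_i:\mathbb R\to(0,1]$ such that
$$\kappa\,\partial_zF_i^\pi(0,z)=\int\rho_i(x)\,\phi_{\kappa^2}(x-z)\,dx\qquad(z\in\mathbb R). \tag{2}$$

For small $\epsilon>0$, the design $A_\epsilon$ uses $r_j=p_1$ through stage $k$ and then proceeds as follows.

1. Compute $\hat v=Y_{11}/(p_1t_1)-Y_{21}/(p_2t_1)$, which is $N(v,\tau^2)$ with $\tau^2=1/(p_1p_2t_1)$. Draw independent $W_0,\dots,W_N\sim N\{0,(N+1)\tau^2\}$, with average $\bar W$. The variables $V_i=\hat v+W_i-\bar W$ are then independent $N\{v,(N+1)\tau^2\}$.
2. Set $\eta=\epsilon h(V_0)$, where $h(x)=x/(1+x^2)$.
3. For each $i\ge1$, draw $U_i$ uniformly on $(0,1)$. Form $\xi_i$ by adding centered normal noise to $d_iU_i\eta V_i$, so that its variance given $(\eta,U_i)$ is $\kappa^2$. Toss a coin with success probability $\rho_i(\xi_i)$.
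4. Draw an index $i$ with probability $\chi_i$ proportional to $|\lambda_i|\,\partial_zF_i^\pi(0,0)$. If $E_i$ has occurred and all coins *other than the $i$th* have succeeded, set $e_{j_i}=d_i\eta$. All other excesses are zero.

Step 4 carries out each move with a probability proportional to the product of the other moves' effects on the Type I error, per unit shift. This is what makes the cancellation exact. Write $w(v)=v^2/(1+v^2)$.

LEMMA 2. *There is a function $m(v)$, lying between two positive multiples of $w(v)$, such that, uniformly in $(u,v)$ as $\epsilon\to0$,*
$$\Psi_{A_\epsilon}(u,v)-\Psi(u)=\epsilon\,m(v)\{\dot\Psi(u)+O(\epsilon)\},\qquad\Psi\in\{\pi,\nu\}. \tag{3}$$
*If the list is balanced, the remainder for $\Psi=\pi$ is $O\{\epsilon\min(|u|,1)\}$. In that case, for all small $\epsilon$, the design $A_\epsilon$ is exact and belongs to $\mathcal A(G)$.*

## 6. MAIN THEOREMS

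THEOREM 2. *Let $G$ be a standard group sequential design, of any level $\alpha$.*

i. *Suppose $J\ge3$. For every finite $\bar u>0$ there is an exact $A\in\mathcal A(G)$ with $\pi_A(u,v)>\pi(u)$ for all $0<u\le\bar u$ and all $v\ne0$.*

ii. *Suppose $J\ge4$ and $G$ is efficacy-only. There is an exact $A\in\mathcal A(G)$ with $\pi_A(u,v)>\pi(u)$ for all $u>0$ and all $v\ne0$.*

COROLLARY 1. *If $J\ge3$, some adaptive enrichment design with familywise Type I error rate $\alpha$ has greater overall power than $G$ at $\omega_1$, while at $\omega_C$ it has the same power to reject $H_{0C}$ and the same sample size distribution.*

The design in part (ii) uses two moves. One temporarily favors the apparently less responsive subpopulation before analysis $J-2$. The other temporarily favors the apparently more responsive one before analysis $J-1$. Every trial that reaches the last analysis has the population's original composition.

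The design in part (i) gains power by stopping early less often when $v\ne0$. The next theorem shows that this cost can usually be avoided at the alternatives of interest.

Write $a=a_{J-1}$, $b=b_{J-1}$ and $f=f_J$. For whichever of $a$ and $b$ are finite, define
$$I_a(u)=\int_0^\infty(e^{uy}-1)\,\phi_f(c+y-a)\,dy,\qquad I_b(u)=\int_0^\infty(1-e^{-uy})\,\phi_f(c-y-b)\,dy .$$
On $(0,\infty)$, the function $I_a(u)/u$ increases and $I_b(u)/u$ decreases. When both boundaries are finite, $e^{u(b-a)}I_a(u)/I_b(u)$ therefore increases strictly to infinity. Let $u^*$ be the positive value at which it equals 1, and put $u^*=0$ if there is none.

THEOREM 3. *Suppose that either*

i. *$J\ge3$, both $a$ and $b$ are finite, and $\mathcal U\subset(0,\infty)$ is a compact interval not containing $u^*$; or*

ii. *$J\ge4$, $G$ is efficacy-only, and $\mathcal U=\{u_1\}$, where $u_1>0$ lies outside a finite set determined by $G$.*

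*Then there is an exact $A\in\mathcal A(G)$ with $\pi_A(u,v)>\pi(u)$ and $\nu_A(u,v)<\nu(u)$ for all $u\in\mathcal U$ and all $v\ne0$.*

Take $\mathcal U=\{p_1\delta\}$. Apart from the exceptional effect sizes, $A$ agrees with $G$ at $\omega_C$ and has both greater power and smaller expected sample size at $\omega_1$. At these alternatives it is the group sequential design that is dominated. Theorems 2 and 3 are proved in Appendix C.

## 7. TRADEOFFS THAT REMAIN UNAVOIDABLE

The bound $\bar u$ in Theorem 2(i) and the exception $u^*$ in Theorem 3(i) cannot be removed in general.

THEOREM 4. *Let $A\in\mathcal A(G)$.*

i. *Suppose that every $a_j$ is finite, or that $J=3$ and $G$ is efficacy-only. If $\pi_A(u,v)\ge\pi(u)$ for all $u>0$ and all $v$, then equality holds at all these values.*

ii. *Suppose that $J=3$, the first analysis is not futility-only, $a$ and $b$ are finite, and $u^*>0$. For every $v$, if $\pi_A(u^*,v)>\pi(u^*)$, then $\nu_A(u^*,v)>\nu(u^*)$.*

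The proof is in Appendix D. For efficacy-only designs, Theorems 1, 2 and 4 give the following classification.

| Number of analyses | Gain at all $v\ne0$, $0<u\le\bar u$ | Gain at all $v\ne0$, $u>0$ |
|---|---|---|
| 2 | No, nor at any single alternative | No |
| 3 | Yes | No |
| 4 or more | Yes | Yes |

## 8. SIZE OF THE POWER GAIN

Theorems 2 and 3 use small perturbations. Larger ones show that the bound in Theorem 1(iii) is sharp for efficacy-only designs.

THEOREM 5. *Let $G$ be efficacy-only with $J\ge3$. For every compact interval $\mathcal U\subset(0,\infty)$ and every $\zeta\in(0,1)$, there is $A\in\mathcal A(G)$ such that, for all $u\in\mathcal U$,*
$$\pi_A(u,v)>\pi(u)\quad\text{for all }v\ne0,\qquad\liminf_{|v|\to\infty}\pi_A(u,v)\ge\pi^*(u)-\zeta .$$

Thus, under strong heterogeneity, enrichment can recover nearly all the power lost to the interim analyses after the first. The proof is in Appendix E.

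As an illustration, consider Pocock's design with five equally spaced analyses at one-sided level 0.025. From the tables in Jennison and Turnbull (2000, Chapter 2), $b_j\approx2.413\,t_j^{1/2}$, and the power is 0.80 at $u\approx3.11$. The first analysis spends about 0.008 of the level, so Bonferroni's inequality gives $1.96\le c^*\le2.12$. Hence $\pi^*(3.11)$ is at least about 0.84. It is at most about 0.87, the power of the fixed-sample test.

## 9. DISCUSSION AND LIMITATIONS

Rosenblum's tradeoff holds because the fixed-sample z-test is most powerful at each value of $v$. A group sequential design gives up some power in return for early stopping. Enrichment allows that choice to be revised under heterogeneity while leaving it intact under homogeneity.

Our designs establish what is possible, and we do not recommend them for use as they stand. They are randomized and have not been optimized. Their gain cannot exceed the power that $G$ loses relative to the fixed-sample test, which is small for O'Brien–Fleming boundaries. We have not determined the largest gain at a moderate value of $v$, such as its value at $\omega_1$.

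Exactness relies on normal outcomes, a known common variance and unrounded sample sizes. Futility boundaries are treated as binding. Our comparisons concern overall power, power for $H_{0C}$ and expected sample size; we make no claim about power for $H_{01}$.

## APPENDICES

Throughout, $C$ denotes a positive constant that may change from line to line and does not depend on $(u,v)$. To *accept* means to stop without rejecting $H_{0C}$. We write $L(u)=\exp(uc-u^2/2)$.

### A. PROOFS OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* By (1), given the past, $S_j-S_{j-1}$ is normal with mean $uf_j+v(e_j-e_{j-1})$ and variance $f_j$. Since $e_j$ is determined before stage $j$, part (i) follows.

The enrollment rule cancels from the likelihood ratio. By (1), stage $j$ contributes
$$u(Y_{1j}+Y_{2j})-uv(r_j-p_1)f_j-u^2f_j/2$$
to its logarithm. Summing gives (ii). Part (iii) holds because normal laws with equal positive variances are equivalent. ∎

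*Proof of Theorem 1(i).* At $v=0$ we have $S_j=X_j$, so the pooled scores have the same law under $A$ as under $G$. Suppose that $A$ follows the boundaries before analysis $j$. Let $B$ be the event that it rejects $H_{0C}$ at analysis $j$, and let $B^*=\{T\ge j,\ S_j\ge b_j\}$. These events have equal probabilities at $(0,0)$, and also at $(\delta,0)$.

If $b_j=\infty$, both events are null. Otherwise Lemma 1(ii) gives
$$E_{0,0}\{(1_{B^*}-1_B)(e^{\delta S_j}-e^{\delta b_j})\}=0 .$$
The integrand is nonnegative and $S_j\ne b_j$ almost surely, so $B=B^*$ almost surely. The same argument applies to acceptance at analysis $j$, which completes the induction.

At $(0,0)$ both hypotheses are true, and $H_{0C}$ is rejected with probability $\alpha$. Rejection of $H_{01}$ alone therefore has probability zero. Lemma 1(iii) extends these conclusions to all parameter values.

*Proof of (ii).* If every $e_j$ is zero, the claim follows from (i). In the remaining case, let $j$ be the first index at which the constant $e_j$ is nonzero. Take $u=0$ and let $ve_j\to\infty$. The rejection probability of $A$ tends to the probability that $G$ either rejects before analysis $j$ or reaches it. This exceeds $\alpha$, a contradiction.

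*Proof of (iii).* If $b_1$ is finite, then $e_1=0$, since otherwise letting $ve_1\to\infty$ would drive the Type I error to 1. If the first analysis has no finite boundary, $A$ does not stop there. In either case, $A$ applies the first boundaries of $G$ to $X_1$.

Fix $v$. On $\{a_1<X_1<b_1\}$, at most $\alpha-P_{0,v}(X_1\ge b_1)$ of the Type I error remains. By Lemma 1(ii) and the Neyman–Pearson lemma, power is maximized by spending it on $\{X_J\ge c^*\}$. By Lemma 1(i), the resulting power is $\pi^*(u)$. ∎

### B. PROOFS OF (2) AND LEMMA 2

*Preliminaries.* The rejection region of $G$ is an increasing subset of $\mathbb R^J$: raising scores cannot turn a rejection into an acceptance.

The expectation of a bounded function of a nondegenerate normal vector has bounded derivatives of every order in the mean. Hence each $F^\Psi$ has bounded partial derivatives of every order on $\mathbb R^2$.

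For a move $(j,E,\lambda)$, let $q_j^E$ be the subdensity of $X_j$, at $u=0$, on the event that $E$ occurs and $G$ reaches analysis $j$. It is positive and continuous. A shift by $z$ changes the action only when $X_j$ is within $|z|$ of a finite boundary point. Lemma 1 and the Markov property give
$$\partial_zF^\Psi(u,0)=\sum_xq_j^E(x)\,D^\Psi_{j,x}(u), \tag{4}$$
where $x$ runs over the distinct finite boundary points of analysis $j$.

Here $D^\pi_{j,x}(u)$ is $\exp(ux-u^2t_j/2)$ times a difference of rejection probabilities given $X_j=x$: the probability under the action taken just above $x$, minus that under the action taken just below $x$. The term $D^\nu_{j,x}$ is defined in the same way from expectations of $t_T$. A continued trial can end in either decision, so $D^\pi_{j,x}>0$.

Increasing $u$ shifts every score upward. Each score contributes a nonnegative term to $\pi'(u)$, and the last contributes a positive term. Thus $\pi'>0$, and
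$$\alpha-\pi(u)\ge C^{-1}\min(|u|,1)\qquad(u\le0). \tag{5}$$

*Proof of (2).* The vector $(X_j-X_k)_{j>k}$ is nondegenerate normal and independent of $X_1,\dots,X_k$. For small $\kappa$ and every $i$, it therefore has the law of another normal vector plus an independent $N(0,2\kappa^2)$ variable in coordinate $j_i$.

Since the rejection region is increasing, it follows that $F_i^\pi(0,\cdot)$ differs by a constant from $R_i*\phi_{2\kappa^2}$, for some nondecreasing $R_i:\mathbb R\to[0,1]$. By (4), $R_i$ is not constant. Define
$$\rho_i(x)=\kappa\int\phi_{\kappa^2}(x-y)\,dR_i(y).$$
Then $0<\rho_i\le(2\pi)^{-1/2}<1$, and (2) holds. ∎

*Proof of Lemma 2.* Since $|\eta|\le\epsilon/2$, steps 3 and 4 are feasible for small $\epsilon$. The estimate $\hat v$ is uncorrelated with $X_1$ and jointly normal with it. By Lemma 1(i), $\hat v$ and the random numbers are therefore independent of the whole path $(X_1,\dots,X_J)$.

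Condition on $\eta$ and put $z=v\eta$. Given $U_i$, the variable $\xi_i$ is $N(d_iU_iz,\kappa^2)$. The coins are independent and, by (2), have success probabilities
$$\gamma_i(z)=\kappa\int_0^1(\partial_zF_i^\pi)(0,d_iyz)\,dy .$$
These functions are positive, have bounded derivatives, and satisfy
$$d_iz\,\gamma_i(z)=\kappa F_i^\pi(0,d_iz). \tag{6}$$

When move $i$ is carried out, $S_{j_i}=X_{j_i}+d_iz$, and $S_j=X_j$ at all other analyses. Consequently
$$\Psi_{A_\epsilon}(u,v)-\Psi(u)=E\,K^\Psi\{u,\epsilon vh(V_0)\},\qquad K^\Psi(u,z)=\sum_i\chi_i\,F_i^\Psi(u,d_iz)\prod_{l\ne i}\gamma_l(z). \tag{7}$$
Since $\chi_i$ is proportional to $|\lambda_i|\gamma_i(0)$, we have $K^\Psi(u,0)=0$ and $\partial_zK^\Psi(u,0)=C_0\dot\Psi(u)$, where
$$C_0=\frac{\prod_l\gamma_l(0)}{\sum_l|\lambda_l|\gamma_l(0)}>0 .$$

Put $m(v)=C_0\,vE\{h(V_0)\}$. This continuous function has three properties:

- It is positive for $v\ne0$, because $h$ is odd and positive on $(0,\infty)$.
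- As $v\to0$, $m(v)/v^2$ tends to $C_0E_{v=0}\{V_0h(V_0)\}/\mathrm{var}(V_0)>0$.
- As $|v|\to\infty$, $m(v)\to C_0$. Indeed $vh(V_0)\to1$ in mean square, by dominated convergence and the bound $|vh(V_0)|\le1+|V_0-v|/2$.

Thus $m$ lies between two positive multiples of $w$. Since $h$ is bounded, we also have $E\{v^2h(V_0)^2\}\le Cm(v)$. Expanding (7) to second order in $z$ now gives (3).

Suppose the list is balanced. By (6),
$$K^\pi(0,z)=\kappa^{-1}z\Big\{\prod_l\gamma_l(z)\Big\}\sum_i\chi_id_i .$$
The last sum is proportional to $\dot\pi(0)=0$. So $K^\pi(0,z)=0$ for every $z$, and $A_\epsilon$ is exact.

The $z$-derivatives of $K^\pi$ therefore vanish at $u=0$. As they and their $u$-derivatives are bounded, $|\partial_zK^\pi|$ and $|\partial_z^2K^\pi|$ are at most $C\min(|u|,1)$. This gives the improved remainder, and also
$$|\pi_{A_\epsilon}(u,v)-\pi(u)|\le C\epsilon\min(|u|,1).$$
By (5), $\pi_{A_\epsilon}(u,v)\le\alpha$ for all $u\le0$ and all $v$ when $\epsilon$ is small. The design never rejects $H_{01}$, so this is strong control of the familywise error rate. Finally, at $v=0$ we have $S_j=X_j$ for all $j$, so $A_\epsilon\in\mathcal A(G)$. ∎

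### C. PROOFS OF THEOREMS 2 AND 3

*Moves at the last two analyses.* Let $J\ge3$ and $t=t_{J-1}$. The terms in (4) are
$$
\begin{aligned}
D^\pi_{J,c}&=L(u), & D^\nu_{J,c}&=0,\\
D^\pi_{J-1,a}&=L(u)\int_0^\infty e^{uy}\phi_f(c+y-a)\,dy, & D^\nu_{J-1,a}&=fe^{ua-u^2t/2},\\
D^\pi_{J-1,b}&=L(u)\int_0^\infty e^{-uy}\phi_f(c-y-b)\,dy, & D^\nu_{J-1,b}&=-fe^{ub-u^2t/2}.
\end{aligned}
$$

Every linear combination of the rows belonging to finite boundaries equals $(\dot\pi,\dot\nu)$ for some list of moves. If only one of $a$ and $b$ is finite, take $k=1$ and $E=\{T>1\}$.

If both are finite, take $k=J-2$ and a point $x_0\in(a_k,b_k)$. At analysis $J-1$, use the events $\{T>k,\ X_k\le x_0\}$ and $\{T>k,\ X_k>x_0\}$. The ratio $\phi_{f_{J-1}}(b-x)/\phi_{f_{J-1}}(a-x)$ is strictly increasing in $x$. The two resulting vectors $\{q^E_{J-1}(a),q^E_{J-1}(b)\}$ are therefore linearly independent, as required.

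Give the rows for $a$ and $b$ coefficients $\theta_a$ and $\theta_b$. Choose the coefficient of the row for $c$ to make the list balanced. Omitting terms for infinite boundaries, we obtain
$$\dot\pi(u)=L(u)\{\theta_aI_a(u)-\theta_bI_b(u)\},\qquad\dot\nu(u)=fe^{-u^2t/2}(\theta_ae^{ua}-\theta_be^{ub}). \tag{8}$$

*Proof of Theorem 2(i).* Take $(\theta_a,\theta_b)=(1,0)$ if $a$ is finite, and $(0,-1)$ otherwise. Then $\dot\pi(u)/u$ extends to a positive continuous function on $[0,\bar u]$. On that interval, Lemma 2 gives
$$\pi_{A_\epsilon}(u,v)-\pi(u)\ge\epsilon\,m(v)\,u\,(C^{-1}-C\epsilon).$$
Choose $\epsilon$ small. ∎

*Proof of Theorem 3(i).* Let $\mathcal U=[u_1,u_2]$. If $u_1>u^*$, choose $\theta$ with
$$e^{-u_1(b-a)}<\theta<I_a(u_1)/I_b(u_1),$$
and take $(\theta_a,\theta_b)=(1,\theta)$. If $u_2<u^*$, choose $\theta$ with
$$I_a(u_2)/I_b(u_2)<\theta<e^{-u_2(b-a)},$$
and take $(\theta_a,\theta_b)=(-1,-\theta)$.

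The ratio $I_a/I_b$ increases and $e^{-u(b-a)}$ decreases, so the chosen inequalities hold throughout $\mathcal U$. By (8), $\dot\pi>0$ and $\dot\nu<0$ on this compact set. Apply Lemma 2. ∎

*Moves at the last two interim analyses.* Now let $G$ be efficacy-only with $J\ge4$. Take $k=1$ and $E=\{T>1\}$. For $j\in\{J-2,J-1\}$,
$$D^\pi_{j,b_j}(u)=L(u)\int_{-\infty}^c\psi_j(x)\,e^{u(x-c)}\,dx,$$
where
$$\psi_{J-1}(x)=\phi_f(x-b),\qquad\psi_{J-2}(x)=\int_{-\infty}^b\phi_{f_{J-1}}(y-b_{J-2})\,\phi_f(x-y)\,dy .$$
For $y<b$, the ratio $\phi_f(x-y)/\phi_f(x-b)$ is strictly decreasing in $x$. Hence $\psi_{J-2}/\psi_{J-1}$ is strictly decreasing.

*Proof of Theorem 2(ii).* Use moves at analyses $J-2$ and $J-1$ only, with coefficients such that
$$\dot\pi(u)=L(u)\int_{-\infty}^c\psi(x)e^{u(x-c)}dx,\qquad\psi=\frac{\psi_{J-1}}{\int_{-\infty}^c\psi_{J-1}}-\frac{\psi_{J-2}}{\int_{-\infty}^c\psi_{J-2}} .$$
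The function $\psi$ integrates to zero over $(-\infty,c]$, so the list is balanced. It is negative below some $x_1<c$ and positive on $(x_1,c]$. Therefore, for $u>0$,
$$\frac{\dot\pi(u)}{L(u)}=\int_{-\infty}^c\psi(x)\{e^{u(x-c)}-e^{u(x_1-c)}\}\,dx>0 .$$
As $u\to0$, this ratio is asymptotic to $u\int_{-\infty}^c\psi(x)(x-x_1)\,dx$, and the integral is positive. As $u\to\infty$, it is asymptotic to $\psi(c)/u$, and $\psi(c)>0$. Thus
$$\dot\pi(u)\ge C^{-1}L(u)\min(u,1/u)\qquad(u>0). \tag{9}$$

We need a remainder of the same order. For $u\le1$, Lemma 2 provides one. For $u\ge1$, condition on $X_J=x$.

If $x\ge c$, the trial rejects whether or not a move is made, because there is no futility stopping and the last score is not shifted. If $x<c$, the earlier scores are conditionally normal, with a nonsingular covariance matrix that depends on neither $x$ nor $u$. The conditional change in rejection probability, and its first two $z$-derivatives, are then uniformly bounded. It follows that
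$$|\partial_z^2K^\pi(u,z)|\le CP_u(X_J<c)=C\int_{-\infty}^c\phi_1(x)e^{ux-u^2/2}dx\le CL(u)/u .$$

Combining this with (7) and (9) gives, for all $u>0$,
$$\pi_{A_\epsilon}(u,v)-\pi(u)\ge\epsilon\,m(v)\,L(u)\min(u,1/u)\,(C^{-1}-C\epsilon).$$
Choose $\epsilon$ small. ∎

*Proof of Theorem 3(ii).* For $j\in\{J-2,J-1\}$, balance a move at analysis $j$ with a move at analysis $J$. After scaling, the two lists have derivatives
$$
\begin{aligned}
\dot\pi_j(u)&=-L(u)\int_{-\infty}^c\{1-e^{u(x-c)}\}\psi_j(x)\,dx,\\
\dot\nu_{J-1}(u)&=-fe^{ub-u^2t_{J-1}/2},\\
\dot\nu_{J-2}(u)&=-e^{ub_{J-2}-u^2t_{J-2}/2}\{f_{J-1}+fP_u(X_{J-1}<b\mid X_{J-2}=b_{J-2})\}.
\end{aligned}
$$
The determinant $\dot\pi_{J-1}\dot\nu_{J-2}-\dot\pi_{J-2}\dot\nu_{J-1}$ is real analytic on $\mathbb R$. As $u\to\infty$, the ratio $\dot\pi_{J-1}/\dot\pi_{J-2}$ has a positive limit, while $\dot\nu_{J-1}/\dot\nu_{J-2}\to0$. The determinant is therefore nonzero for all large $u$, and has finitely many zeros in $[0,\infty)$.

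At any other $u_1>0$, some linear combination of the two lists has $\dot\pi(u_1)=1$ and $\dot\nu(u_1)=-1$. It is balanced, and Lemma 2 applies. ∎

### D. PROOF OF THEOREM 4

*Part (i).* Assume $\pi_A\ge\pi$ for all $u>0$ and all $v$. We first prove the following claim: if $a_j$ is finite, and $A$ and $G$ have the same probability of accepting before analysis $j$ at every $(u,v)$, then $e_j=0$ almost surely on $\{T\ge j\}$.

Otherwise there are $v\in\{-1,1\}$ and $\zeta>0$ with $P_{0,v}(T\ge j,\ ve_j<-2\zeta)>0$. By Lemma 1(i), this event occurs together with $a_j+\zeta<X_j<a_j+2\zeta$ with positive probability. On that intersection $S_j<a_j$, so $A$ accepts. By Lemma 1(ii), $A$ accepts at analysis $j$ with probability at least
$$C^{-1}\exp\{u(a_j+\zeta)-u^2t_j/2\}\qquad(u>0).$$
The probability that $G$ accepts at analysis $j$ or later is at most $\sum_{i\ge j}\exp(ua_i-u^2t_i/2)$. This is smaller for large $u$, a contradiction. The claim follows.

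If every $a_j$ is finite, induction on $j$ shows that all excesses vanish until the trial stops. Hence $\pi_A=\pi$.

Now suppose that $J=3$ and $G$ is efficacy-only. The claim gives $e_3=0$ on $\{T=3\}$. As in Appendix A, the first analysis rejects exactly when $X_1\ge b_1$. Let $B\subset\{X_1<b_1\}$ be the event that $A$ rejects at analysis 2. Then
$$\pi_A(u,v)=P_u(X_1\ge b_1\text{ or }X_3\ge c)+E_{0,v}\{1_B\,1(X_3<c)\,\ell(X_2)\},$$
where $\ell(x)=E_0(e^{uX_3-u^2/2}\mid X_2=x,\ X_3<c)$.

A normal location family truncated at $c$ has monotone likelihood ratio, so $\ell$ is increasing for $u>0$. The level constraint bounds $P_{0,v}(B,\ X_3<c)$ by its value under $G$. By the Neyman–Pearson lemma, the expectation is largest for $B=\{X_1<b_1,\ X_2\ge b_2\}$. Thus $\pi_A\le\pi$.

*Part (ii).* We use a Lagrangian argument of the kind in Eales and Jennison (1992). Fix $v$, put $u=u^*$, and let $Q=1-e^{-u(X_3-c)}$. By Lemma 1(ii),
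$$\pi_A(u,v)-L(u)\pi_A(0,v)=E_{u,v}\{Q\,1(A\text{ rejects }H_{0C})\}.$$
Let $g_+(x)$ and $g_-(x)$ be the expectations at $u$ of the positive and negative parts of $Q$, given $X_2=x$. Then $g_+$ is strictly increasing and $g_-$ is strictly decreasing. Direct integration gives
$$g_+(a)=e^{u(c-a)-u^2f/2}I_a(u),\qquad g_-(b)=e^{u(c-b)-u^2f/2}I_b(u).$$
By the definition of $u^*$, these have a common value $g>0$.

Consider the criterion $\pi_A(u,v)-L(u)\pi_A(0,v)-gP_{u,v}(T=3)$. At the first analysis, $A$ acts on $X_1$ as $G$ does. At the second, given the data and $X_2=x$, the three actions contribute as follows:

- Accepting contributes $0$.
- Rejecting contributes $g_+(x)-g_-(x)$.
- Continuing contributes at most $g_+(x)-g$, attained by rejecting when $X_3\ge c$.

Continuing beats accepting exactly when $x>a$, and beats rejecting exactly when $x<b$. So $G$ maximizes the criterion. Since $\pi_A(0,v)\le\alpha$, and the expected sample sizes differ only through $P(T=3)$,
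$$\pi_A(u^*,v)-\pi(u^*)\le(g/f)\{\nu_A(u^*,v)-\nu(u^*)\}.$$
This proves (ii). ∎

### E. PROOF OF THEOREM 5

We mix two designs. Both take $r_1=p_1$ and test only $H_{0C}$, using the boundaries of $G$.

*A small perturbation with spare Type I error.* Choose $0<\theta<\min_{\mathcal U}I_b$. By Appendix C, moves with $k=1$ and $E=\{T>1\}$ can produce $\dot\pi(u)=L(u)\{I_b(u)-\theta\}$. Fix a small $\epsilon$. By (3), the resulting design $A'$ satisfies
$$\pi_{A'}(0,v)\le\alpha-C^{-1}w(v),\qquad\pi_{A'}(u,v)\ge\pi(u)+C^{-1}w(v)\quad(u\in\mathcal U). \tag{10}$$

*A large perturbation.* Uniqueness in the Neyman–Pearson lemma gives $\pi^*>\pi$ on $\mathcal U$. Raise $b_2,\dots,b_{J-1}$ by $B>0$, and lower $c$ by the amount $d$ that restores level $\alpha$. As $B\to\infty$, we have $c-d\to c^*$, and the power tends to $\pi^*$ uniformly on $\mathcal U$.

Let $H(u,y)$ be the change in $\pi(u)$ caused by adding $y(0,-B,\dots,-B,d)$ to the scores. It has bounded derivatives. For a fixed large $B$,
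$$H(u,0)=H(0,1)=0,\qquad H(u,1)\ge\max\{0,\ \pi^*(u)-\pi(u)-\zeta/2\}\quad(u\in\mathcal U).$$

Let $A''$ use the excesses $(0,-B,\dots,-B,d)/\hat v$ if $|\hat v|>M$, and zero excesses otherwise. This is feasible for large $M$. Since $\hat v$ is independent of $(X_1,\dots,X_J)$,
$$\pi_{A''}(u,v)-\pi(u)=E\{H(u,v/\hat v)\,1(|\hat v|>M)\}. \tag{11}$$
On this event $|v/\hat v-1|\le|\hat v-v|/M$. Hence (11) equals $H(u,1)P(|\hat v|>M)+O(1/M)$ uniformly in $(u,v)$. It also tends to $H(u,1)$ as $|v|\to\infty$, because $v/\hat v\to1$ in probability.

For $|v|\le1$, expand $H$ about $y=0$ instead. The expectation $E\{\hat v^{-1}1(|\hat v|>M)\}$ vanishes at $v=0$, and its derivative in $v$ is at most $1/(M\tau)$ in absolute value. So (11) is $O(v^2/M)$ in this range. The two estimates give, with $C$ independent of $M$,
$$\pi_{A''}(0,v)\le\alpha+Cw(v)/M,\qquad\pi_{A''}(u,v)\ge\pi(u)-Cw(v)/M\quad(u\in\mathcal U). \tag{12}$$

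*The mixture.* Let $A$ use $A'$ with probability $\zeta/2$ and $A''$ otherwise. For large $M$, (10) and (12) give $\pi_A(0,v)\le\alpha$ for all $v$, and $\pi_A(u,v)>\pi(u)$ for $u\in\mathcal U$ and $v\ne0$.

The planned excesses depend only on $\hat v$ and the random numbers, and the rejection region is increasing. Hence $\pi_A(u,v)$ is nondecreasing in $u$, so the level is controlled for all $u\le0$. At $v=0$ the design behaves as $G$ does, and therefore $A\in\mathcal A(G)$. Finally, for $u\in\mathcal U$,
$$\liminf_{|v|\to\infty}\pi_A(u,v)\ge\pi(u)+(1-\zeta/2)H(u,1)\ge\pi^*(u)-\zeta .\qquad∎$$
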